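# The approximability of robust regression via error tolerance

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to protect a linear regression from outliers is to look for the model that fits the most data items to within a given tolerance. Björklund et al. (2022) showed that this problem is NP-hard and cannot be approximated within $n^\gamma$ for some $\gamma>0$, where $n$ is the number of items. Stronger bounds of the form $n^{1-\delta}$ are also known, while the best known algorithm has ratio $O(n/\log n)$. In this paper we close the gap for models with bounded L1-norm. No polynomial-time algorithm has ratio $o(n/\log n)$, under a randomised version of FPT $\ne$ W[1], even if 99% of the items can be fitted exactly. Without regularisation we rule out the ratio $n/(\log n)^c$ for some constant $c$, unless NP has randomised subexponential algorithms.

**Keywords** Robust Regression · Maximum Consensus · Hardness of Approximation · Sparsity

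## 1 Introduction

A few grossly wrong observations are enough to ruin a least-squares fit. The SLISE method of Björklund et al. (2022) avoids this by fixing an error tolerance and seeking a sparse linear model that keeps as many items as possible within it. Sparsity is encouraged through the L1-norm of the coefficients. The resulting optimisation problem is NP-hard, so it is natural to ask *how large a subset an efficient algorithm can be guaranteed to find*.

As an illustration, suppose that some admissible model fits 99% of the $n$ items. We can cut the dataset into blocks of logarithmic size and try all subsets of each block. This takes polynomial time, but is only guaranteed to fit a logarithmic number of items. Our main result is that, when the L1-norm is bounded, no efficient algorithm has an asymptotically better guarantee.

### 1.1 Related work

The hardness theorem of Björklund et al. (2022, Theorem 2) comes from the problem of satisfying as many as possible of $n$ rational linear equations, also called MAX-SATISFY. Amaldi and Kann (1995) excluded the ratio $n^\gamma$ for this problem, for some $\gamma>0$. Feige and Reichman (2006) excluded $n^{1-\delta}$ for every $\delta>0$, unless NP $\subseteq$ BPP, and Nutov and Reichman (2008) sharpened this slightly. Guruswami and Raghavendra (2009) showed that it is hard to satisfy any constant fraction of an almost satisfiable system. Chin et al. (2018) study the version with a tolerance under the name maximum consensus. The best general ratio we know of is $O(n/\log n)$, given by the partitioning method of Halldórsson (2000).

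There has been rapid progress on the complementary task of minimising the number of violated equations. OpenAI (2026) proved polynomial-factor hardness for the binary nearest codeword problem. Song (2026) raised the exponent to $1-\delta$; see the exposition by Gao (2026). Hair and Sahai (2026) obtained the same exponent for the minimum distance problem over every field. These results concern a different objective. We derive a consequence of the last one in Sect. 4.3, but it does not determine the power of the logarithm.

Our proofs use several existing ideas. Merging equations by random combinations follows Feige and Reichman (2006). In Sect. 3.2 we use the local distributions of Sherali and Adams (1990), together with iterated hashing through expanders in the spirit of Siegel (2004) and Thorup (2013). In Sect. 4.2, the encoding of an assignment by powers of an interpolating polynomial, and its recovery through Hankel matrices and valuations, are adapted from OpenAI (2026). We combine them with a counting argument of Odlyzko (1988).

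### 1.2 Contributions

We show that *with a bound on the L1-norm, the optimal polynomial-time approximation ratio has order exactly $n/\log n$* (Theorem 4). The lower bound holds for any fixed positive fraction of outliers, and the hidden model has a bounded number of non-zero coefficients. It rests on an assumption from parameterised complexity, and we show that some assumption of this kind is necessary.

Without regularisation, which is the case treated by the earlier bounds, we raise the hardness factor from $n^{1-\delta}$ to $n/(\log n)^c$ (Theorem 5). This also applies to MAX-SATISFY. Table 1 gives an overview.

**Table 1** Approximation ratios for the three forms of Problem 1

| Form | Achievable | Excluded in this paper | Assumption |
|---|---|---|---|
| Budgeted | $O(n/\log n)$ | every $o(n/\log n)$ | FPT $\ne$ W[1], randomised |
| Unregularised | $O(n/\log n)$ | $n/(\log n)^c$ for some $c$ | NP $\not\subseteq$ SUBEXP, randomised |
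| Penalised | none | every finite ratio | P $\ne$ NP |

### 1.3 Organisation

Sect. 2 defines the problem and deals with the penalised form. Sect. 3 determines the ratio for the budgeted form, and Sect. 4 treats the unregularised form. Sect. 5 concludes.

## 2 Problem definition

A dataset consists of $n\ge2$ items $(x_i,y_i)\in\mathbb Q^d\times\mathbb Q$. We often write an item as the equation $x_i^\top\alpha=y_i$. A model $\alpha\in\mathbb R^d$ has residuals $r_i=y_i-x_i^\top\alpha$, and it *fits* the items in
$$S(\alpha)=\{i\in[n] : |r_i|\le\varepsilon\},$$
where $[n]=\{1,\dots,n\}$. It fits item $i$ *exactly* if $r_i=0$. Logarithms are to base 2.

**Problem 1** (Björklund et al. 2022) Given a dataset and a rational tolerance $\varepsilon>0$, maximise
$$\operatorname{Gain}(\alpha)=\sum_{i\in S(\alpha)}\left(\varepsilon^2-r_i^2/n\right)-\lambda\|\alpha\|_1 .$$
In the *penalised* form $\lambda>0$ is part of the input. In the *budgeted* form $\lambda=0$, and we require $\|\alpha\|_1\le t$ for a given $t$. In the *unregularised* form $\lambda=0$ and $\alpha$ is unconstrained.

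The gain is the negative of the SLISE loss. The first two forms are Eqs. (1) and (2) of Björklund et al. (2022). An algorithm has *ratio* $\rho(n)$ if it returns a feasible model whose gain is at least the optimum divided by $\rho(n)$. Randomised algorithms must succeed with probability at least $2/3$.

When $\lambda=0$ we have
$$\tfrac12\varepsilon^2|S(\alpha)|\le\operatorname{Gain}(\alpha)\le\varepsilon^2|S(\alpha)|, \tag{1}$$
so ratios for the gain and for $|S(\alpha)|$ agree up to a factor of two.

Our reductions use $\varepsilon=1$, and any other positive tolerance is obtained by scaling. The hidden models fit their items exactly. Hence the lower bounds in Sects. 3 and 4 also hold for maximising $|S(\alpha)|$ at $\varepsilon=0$, where the gain itself is identically zero.

The following standard fact relates approximate and exact fits. The *simplex* is the set of non-negative vectors whose coordinates sum to one.

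**Lemma 1** *Let $z_1,\dots,z_h\in\mathbb Z^e$ and $y_1,\dots,y_h\in\mathbb Z$ have entries of absolute value at most $Z$, where $Z\ge1$. The minimum of $\max_i|y_i-z_i^\top\beta|$, over either $\mathbb R^e$ or the simplex, is attained. It is either zero or at least $1/((e+1)!\,Z^{e+1})$.*

**Proof** This is a feasible and bounded linear program in $e+1$ variables, with integer data bounded by $Z$. Its optimum is attained on a minimal face, which is the solution set of a subsystem of equalities. By Cramer's rule, this face contains a point whose coordinates are integers divided by a non-zero subdeterminant of order at most $e+1$. ∎

### 2.1 Complexity assumptions

**Assumption 1** There is no constant $c$ such that, for every $k$, the $k$-CLIQUE problem on $q$-vertex graphs has a randomised algorithm with running time $O_k(q^c)$.

This is FPT $\ne$ W[1] for randomised algorithms that may depend on $k$ (see Flum and Grohe 2006).

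**Assumption 2** For some $\gamma\in(0,1)$, 3SAT with $N$ variables and at most $N$ clauses has no randomised algorithm with running time $2^{O(N^\gamma)}$.

We do not use the exponential time hypothesis. Our reductions draw uniform integers and toss coins with rational bias. Both can be simulated by fair bits with negligible error.

### 2.2 The penalised form

A penalty can almost cancel the reward for the fitted items. This excludes every ratio for an elementary reason, and it is why we concentrate on the other two forms.

**Theorem 1** *In the penalised form it is NP-hard to decide whether some model has positive gain. Hence no deterministic polynomial-time algorithm has a finite ratio, unless P = NP.*

**Proof** Given positive integers $c_1,\dots,c_N,b$ and $k\le N$, it is NP-hard to decide whether exactly $k$ of the $c_j$ sum to $b$. Put
$$D=b+\sum_jc_j,\quad W=10kD,\quad M=32kW,\quad \tau=\frac1{8W},\quad \lambda=1+\frac{1-\tau}{k}.$$
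Then $\lambda(1-1/M)\ge1+1/(k+1)$ and $\lambda(1-D/W)\ge1$. The items are $M\alpha_j=M$ for $j\in[N]$, and a last item
$$M\sum_j(W+c_j)\alpha_j=M(kW+b).$$
The indicator vector of a solution has gain $k+1-\lambda k=\tau>0$.

Conversely, let $\alpha$ have positive gain, and put $J=S(\alpha)\cap[N]$. Since $\|\alpha\|_1\ge|J|(1-1/M)$, the penalty is at least $|J|+|J|/(k+1)$. Thus the last item is fitted and $|J|\le k$. The last item forces $\|\alpha\|_1\ge k(1-D/W)$, so the penalty is at least $k$. It follows that $|J|=k$.

Now $\|\alpha\|_1<(k+1)/\lambda\le k+\tau$, which gives $\|\alpha-\mathbf 1_J\|_1\le\tau+2k/M$. Therefore
$$\Big|\sum_{j\in J}c_j-b\Big|\le 1/M+2W(\tau+2k/M)<1,$$
and $J$ is a solution. ∎

## 3 Approximation ratio with a budget

We first recall the upper bound. For the lower bound we turn a clique into a very sparse point of the simplex, and then hide this point in a dataset.

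### 3.1 The partitioning algorithm

The first part of the next theorem is the method of Halldórsson (2000).

**Theorem 2** *For every constant $c>0$, the budgeted and unregularised forms have a deterministic polynomial-time algorithm with ratio $n/(c\log n)$ for all large $n$. If FPT = W[P], they have one with ratio $o(n/\log n)$.*

**Proof** Split the items into $\lceil n/h\rceil$ blocks of size at most $h=k\lceil\log n\rceil$. For every subset of every block, decide by linear programming whether a feasible model fits it. Return a model for the largest such subset. Some block contains at least a $1/\lceil n/h\rceil$ fraction of an optimal subset, so by Eq. (1) the ratio is at most $2\lceil n/h\rceil$. The running time is polynomial for each constant $k$.

Next consider the question whether a block has a fittable subset of a given size, subject to given decisions on some of its items. It can be answered in polynomial time with $k\lceil\log n\rceil$ nondeterministic bits, so it lies in W[P] (Flum and Grohe 2006, Chap. 3). If FPT = W[P], each block can therefore be solved in time $f(k)$ times a fixed polynomial, with $f$ computable. Let $k=k(n)$ tend to infinity so slowly that it is computable in polynomial time and $f(k(n))=O(n)$. ∎

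### 3.2 Sparse solutions from cliques

We start with a bounded family of hash functions that can compress any distribution with small support.

**Lemma 2** *Let $q\ge21\cdot2^m$, and let $h_1,\dots,h_m:[q]^2\to[q]$ be independent uniformly random functions. With probability at least $19/20$ the following holds. For every random variable $a\in[q]^2$ with at most $\sqrt q$ possible values, there are $\tau\in[m]$ and $D:[q]\to[q]^2$ with*
$$\Pr[D(h_\tau(a))\ne a]\le12/m .$$

**Proof** Fix $P\subseteq[q]^2$ of size $j$, where $1\le j\le\sqrt q$, and reveal the $mj$ values of the functions on $P$ one at a time. Call a value a *repeat* if the same function has already taken it. Each value is a repeat with conditional probability at most $q^{-1/2}$. Hence there are at least $6j$ repeats with probability at most $2^{mj}q^{-3j}$. There are at most $q^{2j}$ sets of size $j$, and $\sum_{j\ge1}(2^m/q)^j\le1/20$. We may thus assume that every such $P$ has fewer than $6|P|$ repeats.

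Count the pairs $(a,\tau)$ for which $a\in P$ collides under $h_\tau$ with another element of $P$. Their number is at most twice the number of repeats. So some element collides for fewer than 12 indices $\tau$. Put this element last and order the rest recursively. In the resulting order, every element collides with a predecessor for fewer than 12 indices.

Apply this to the support $P$ of the random variable. Let $D_\tau(b)$ be the first element of $P$ that $h_\tau$ maps to $b$, or an arbitrary pair if there is none. Each $a\in P$ has $D_\tau(h_\tau(a))\ne a$ for fewer than 12 indices. Averaging over $\tau$ gives the claim. ∎

Fix $k\ge3$, a simple graph on $[q]$, and functions $h_1,\dots,h_m$ with $m=12k^3$. We introduce variables with values in $[q]$, called *wires*. They are $v_1,\dots,v_k$ and one wire $u_\pi$ for each non-empty word $\pi$ over $[m]$ of length at most $k-1$. We also write $u_\emptyset=v_1$. The *relations* between the wires are:

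- $v_i$ and $v_j$ are adjacent, for all $i\ne j$;
- $u_{\pi\tau}=h_\tau(u_\pi,v_{|\pi|+2})$, for all $|\pi|\le k-2$ and $\tau\in[m]$.

Let $w$ be the number of sets of four wires. It depends only on $k$. For each such set $W$ and each assignment $a:W\to[q]$ we create an unknown $\beta_{W,a}$, which gives $d=wq^4$ unknowns.

We require $\beta_{W,a}=0$ if $a$ violates a relation whose wires all lie in $W$. For all $W\ne W'$ and $b:W\cap W'\to[q]$ we also require
$$\sum_{a\text{ extends }b}\beta_{W,a}=\sum_{a'\text{ extends }b}\beta_{W',a'} .$$
Empty intersections are included. Write these equations as $A\beta=0$. The matrix $A$ has entries in $\{0,\pm1\}$ and $R\le2w^2q^4$ rows.

**Lemma 3** *If the graph has a $k$-clique, then $A\beta=0$ has a solution in the simplex with $w$ non-zero coordinates. Conversely, suppose that the hash functions satisfy Lemma 2, and that there is a solution in the simplex with at most $\sqrt q$ non-zero coordinates. Then the graph has a $k$-clique.*

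**Proof** A clique determines values for all wires. Put mass $1/w$ on their restriction to each $W$.

For the converse, the equations make each $(w\beta_{W,a})_a$ a probability distribution, and these distributions agree on intersections. Every set of at most four wires thus has a well-defined joint distribution. It has at most $\sqrt q$ values and respects the relations within the set. Each probability comparison below involves at most four wires.

Put $\hat u_1=v_1$. For $i=2,\dots,k$, suppose that $\hat u_{i-1}=u_\pi$ has been chosen, with $|\pi|=i-2$. Apply Lemma 2 to the pair $(\hat u_{i-1},v_i)$ to obtain $\tau$ and $D_i$, and put $\hat u_i=u_{\pi\tau}$. Then
$$\Pr[(\hat u_{i-1},v_i)\ne D_i(\hat u_i)]\le12/m .$$

We now decode backwards from the last wire. Define functions on $[q]$ by
$$U_k(b)=b,\qquad (U_{i-1}(b),V_i(b))=D_i(U_i(b)),\qquad V_1=U_1 .$$
The joint distribution of $\hat u_k,\hat u_i,\hat u_{i-1},v_i$ gives
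$$\Pr\big[(\hat u_{i-1},v_i)\ne(U_{i-1}(\hat u_k),V_i(\hat u_k))\big]\le\Pr[\hat u_i\ne U_i(\hat u_k)]+12/m .$$
By downward induction, $\Pr[v_i\ne V_i(\hat u_k)]\le12k/m=1/k^2$ for every $i$.

For $i\neq j$, the joint distribution of $\hat u_k,v_i,v_j$ now shows that $V_i(\hat u_k)$ and $V_j(\hat u_k)$ fail to be adjacent with probability at most $2/k^2$. These $\binom k2$ events depend on the single wire $\hat u_k$, and their probabilities sum to less than one. Hence $V_1(b),\dots,V_k(b)$ is a clique for some $b$. ∎

### 3.3 Construction of the dataset

We would like item $i$ to say three things: $\alpha$ lies in the simplex, it vanishes on a random set $T_i$, and $A\alpha=0$. An item is a single equation, however, so errors in these conditions can cancel. We therefore give each item its own numerical scale. Cancellation then needs a separate coordinate for each item, and the sets $T_i$ leave only $O(\log n)$ coordinates available.

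**Theorem 3** *For every $k\ge3$ and rational $\eta\in(0,1)$ there are a computable constant $K$ and a randomised reduction with the following properties. It maps a graph with $q\ge K$ vertices to a budgeted instance with $n\ge q$ items and $\varepsilon=t=1$. It runs in time $Kq^{c_0}$, where $c_0$ is an absolute constant. With probability at least $4/5$:*

1. *If the graph has a $k$-clique, then a feasible model with at most $K$ non-zero coefficients fits at least $(1-\eta)n$ items exactly.*
2. *Otherwise every feasible model fits fewer than $K\log n$ items.*

**Proof** *Construction.* Draw the hash functions and form $A$. Put
$$n=d=wq^4,\qquad p=\frac{\eta}{20w},\qquad s=\left\lceil\frac{2\lceil\log n\rceil+3}{p}\right\rceil .$$
We take $K$ so large that $K\geq w$, and that $q\ge K$ implies $q\ge21\cdot2^m$, $s\le\sqrt q$ and $3s\le K\log n$. Further, put
$$\Xi=20s\,4^n,\qquad Z=R\,\Xi,\qquad \kappa=\frac1{(s+1)!\,Z^{s+1}},\qquad \delta=\frac{\kappa}{40sZ^2}.$$

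Independently for each $i\in[n]$, let $T_i\subseteq[d]$ contain each coordinate independently with probability $p$, and let $\xi_i$ be uniform in $[\Xi]^R$. The vector $z_i=A^\top\xi_i$ has integer entries bounded by $Z$ in absolute value. Item $i$ is
$$x_i=\delta^{-(n+1)}\left(\mathbf 1_{[d]\setminus T_i}+\delta^iz_i\right),\qquad y_i=\delta^{-(n+1)} . \tag{2}$$
These are integers with $O(n^3)$ bits, which gives the stated running time for large enough $K$.

*The graph has a clique.* The solution from Lemma 3 has L1-norm one. It fits item $i$ exactly whenever $T_i$ misses its support, and this fails with probability at most $pw=\eta/20$. By Markov's inequality, claim 1 holds with probability at least $19/20$.

*The graph has no clique.* We need two properties of the random choices.

(A) For every $I\subseteq[n]$ of size $s$, fewer than $s$ coordinates lie outside $\bigcup_{i\in I}T_i$.

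(B) If $|I|=s$, the vector $\beta$ has at most $s$ non-zero coordinates, and $z_i^\top\beta=0$ for all $i\in I$, then $A\beta=0$.

Property (A) fails with probability at most $n^{2s}(1-p)^{s^2}\le e^{-3s}<1/20$.

For (B), fix $I$ and a set $J$ of at most $s$ coordinates. Start with the space of vectors supported on $J$, and impose the equations $z_i^\top\beta=0$ for $i\in I$ one at a time. As long as the current space contains some $\beta$ with $A\beta\ne0$, the next equation lowers its dimension, except with probability at most $1/\Xi$. The final space thus lies in $\ker A$, except with probability at most $s/\Xi$. There are at most $4^n$ pairs $(I,J)$, so (B) fails with probability at most $1/20$.

Assume from now on (A), (B) and the conclusion of Lemma 2. Together they hold with probability at least $17/20$. They imply the following.

(C) If $\beta$ lies in the simplex and has at most $s$ non-zero coordinates, then $|z_i^\top\beta|<\kappa$ for fewer than $s$ indices $i$.

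Indeed, suppose that there were $s$ such indices. Lemma 1, applied on the support of $\beta$, would give a point $\beta'$ of the simplex with no larger support and with $z_i^\top\beta'=0$ for all of them. Then $A\beta'=0$ by (B), and Lemma 3 would give a clique.

*Slacks.* Suppose that $\|\alpha\|_1\le1$ and $|S(\alpha)|\ge3s$. Let $\alpha^+$ and $\alpha^-$ be the positive and negative parts of $\alpha$, and write $\alpha^\pm(J)=\sum_{j\in J}\alpha_j^\pm$. Put $b=1-\alpha^+([d])$. The budget gives $b\ge\alpha^-([d])\ge0$. The *slack*
$$e_i=1-\sum_{j\notin T_i}\alpha_j=b+\alpha^+(T_i)+\alpha^-([d]\setminus T_i)$$
therefore satisfies
$$0\le b+\alpha^+(T_i)\le e_i\le2b+\alpha^+(T_i). \tag{3}$$
For $i\in S(\alpha)$, Eq. (2) and $|z_i^\top\alpha|\le Z$ give
$$|e_i-\delta^iz_i^\top\alpha|\le\delta^{n+1}\qquad\text{and}\qquad e_i\le2Z\delta^i. \tag{4}$$

*The model is nearly sparse.* Let $I$ consist of the $s$ largest indices in $S(\alpha)$, let $i_0=\min I$, and put $J=[d]\setminus\bigcup_{i\in I}T_i$. By (A) we have $|J|<s$. Eqs. (3) and (4) give
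$$b+\alpha^+([d]\setminus J)\le\sum_{i\in I}e_i\le\theta,\qquad\text{where }\theta=4Z\delta^{i_0}<1. \tag{5}$$
Thus $\alpha^+(J)\ge1-\theta>0$. Let $\beta$ be the restriction of $\alpha^+$ to $J$, rescaled to lie in the simplex. Then
$$\|\alpha-\beta\|_1\le\alpha^-([d])+\alpha^+([d]\setminus J)+1-\alpha^+(J)\le2\theta .$$

*Each further item needs its own coordinate.* The set $S(\alpha)\setminus I$ has at least $2s$ elements. By (C), more than $s$ of them satisfy $|z_i^\top\beta|\ge\kappa$. Fix such an $i$. Since $i<i_0$, we have $\theta\le4Z\delta^{i+1}$, and so
$$|z_i^\top\alpha|\ge\kappa-2Z\theta\ge\kappa-8Z^2\delta .$$
As $e_i\ge0$, Eq. (4) yields $e_i\ge\delta^i(\kappa-8Z^2\delta-\delta)$. By Eqs. (3) and (5),
$$\alpha^+(T_i\cap J)\ge e_i-2\theta\ge\delta^i(\kappa-17Z^2\delta)\ge\kappa\delta^i/2 .$$
On the other hand, $\alpha^+(T_i)\le e_i\le 2Z\delta^i$. Hence some $j\in T_i\cap J$ satisfies
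$$\frac{\kappa}{2s}\,\delta^i\le\alpha_j\le2Z\,\delta^i .$$
These intervals are disjoint for distinct $i$, because $2Z\delta<\kappa/(2s)$. So $J$ has more than $s$ elements, which is a contradiction. We conclude that $|S(\alpha)|<3s\le K\log n$. ∎

### 3.4 The optimal ratio

We can now prove the main result.

**Theorem 4** *Suppose that Assumption 1 holds. Then the budgeted form of Problem 1 admits the ratio $n/(c\log n)$ in polynomial time, for every constant $c>0$ and all large $n$, but no randomised polynomial-time algorithm has ratio $o(n/\log n)$.*

*Moreover, fix $\eta\in(0,1)$ and any function $f(n)\to\infty$. No such algorithm finds a feasible model fitting $f(n)\log n$ items on all large instances in which some feasible model fits $(1-\eta)n$ items exactly.*

**Proof** The upper bound is Theorem 2. By Eq. (1), an algorithm with ratio $\rho=o(n/\log n)$ fits at least $(1-\eta)n/(2\rho)=\omega(\log n)$ items on the instances in the second statement. It is thus enough to prove that statement, and we may take $\eta$ rational.

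Suppose that such an algorithm exists, and fix $k$. Apply Theorem 3 and run the algorithm up to its polynomial time bound. Accept if it returns a feasible model fitting at least $K\log n$ items. For all large $q$ we have $f(n)\ge K$. Graphs with a $k$-clique are then accepted with probability at least $8/15$, and other graphs with probability at most $1/5$.

A constant number of repetitions separates these cases. The finitely many smaller graphs are solved directly. The exponent of the running time does not depend on $k$, which contradicts Assumption 1. ∎

If $f$ is computable and non-decreasing, the proof gives a single randomised FPT algorithm for CLIQUE. For such $f$ the usual uniform version of Assumption 1 is enough. By Theorem 2, the lower bound implies FPT $\ne$ W[P], so a parameterised assumption cannot be avoided.

The result does not conflict with the $O(\log n)$ ratio of Björklund et al. (2022, Theorem 5). That ratio concerns a global optimum of a smoothed loss, evaluated at a different tolerance.

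## 4 Approximation ratio without regularisation

Without a budget, any set of items with linearly independent predictors can be interpolated. To reach the ratio $n/(\log n)^c$ we therefore construct instances of polylogarithmic dimension.

### 4.1 From tests to datasets

A *test* is a random system of integer linear equations in $d$ unknowns. A vector *passes* the test if it solves the system.

**Lemma 4** *From $n=2^L$ independent samples of a test we can construct, in randomised polynomial time, a dataset with $n$ items and $\varepsilon=1$ such that:*

1. *Every solution of sample $i$ fits item $i$ exactly.*
2. *If every $\alpha\in\mathbb R^d$ passes with probability at most $2^{-2L-6}$, then with probability at least $31/32$ every model fits fewer than $2d$ items.*

**Proof** Replace each sample by one linear combination of its equations, with independent uniform multipliers from $[2^{2L+6}]$. Claim 1 is immediate. Under the hypothesis of claim 2, a fixed $\alpha$ solves each new equation with probability at most $2^{-2L-5}$.

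If $2d$ of the new equations have a common solution, then some $d$ of them define the same solution set. The solution of least Euclidean norm of these $d$ equations then solves the other $d$. For fixed disjoint index sets, this solution is independent of the other equations. By a union bound, the event has probability at most $n^{2d}2^{-(2L+5)d}\le1/32$.

Finally, multiply all equations by $2(d+1)!\,Z^{d+1}$, where $Z\geq 1$ bounds their entries. By Lemma 1, every model has a residual of absolute value at least 2 on each inconsistent set of items. ∎

### 4.2 A test for satisfiability

Consider a 3CNF formula with variables $1,\dots,N$ and between 1 and $N$ clauses. Fix $g\ge1$, and put $\Delta=(N-1)!$ and $T=Ng^2+3g+1$. We encode an assignment $\sigma\in\{0,1\}^N$ by the integer polynomial
$$Q_\sigma(\zeta)=\sum_{\ell=1}^N\sigma_\ell(-1)^{N-\ell}\binom{N-1}{\ell-1}\prod_{\ell'\in[N]\setminus\{\ell\}}(\zeta-\ell').$$
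It satisfies $Q_\sigma(\ell)=\Delta\sigma_\ell$, and the absolute values of its coefficients sum to at most $2^N(N+1)!$.

Write the positive and negative parts of all coefficients of $Q_\sigma^0,\dots,Q_\sigma^g$ in binary, in fixed positions. This gives a non-zero digit vector $\psi(\sigma)\in\{0,1\}^B$, where $B=O(g^3N^2\log N)$, with
$$Q_\sigma^j=\sum_{b=1}^BE_{j,b}\,\psi_b(\sigma)\qquad(0\le j\le g). \tag{6}$$
Each $E_{j,b}$ is zero or a monomial $\pm2^f\zeta^e$, and it does not depend on $\sigma$.

Let $\tau=(C,\beta)$ range over the clauses $C$ and the satisfying assignments $\beta$ to the variables of $C$. The unknowns are the real coefficients of two families of polynomials in $\zeta$:

- $m_{\tau,j}$, of degree at most $Nj$, for $0\le j\le T+g$;
- $U_{\tau,i,b}$, of degree at most $Ni$, for $0\le i\le T$ and $b\in[B]$.

There are $d=O(N^2T^2B)=O(N^6g^7\log N)$ unknowns. The test draws $a_1,\dots,a_B$ independently, each as the difference of two fair bits. It then imposes four conditions.

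(E1) For each $j$, the sum $\sum_\beta m_{(C,\beta),j}$ is the same for all $C$. For $j=0$ it equals 1.

(E2) For each $\tau=(C,\beta)$, each variable $\ell$ of $C$ and each $j\le T$, the polynomial $\sum_{e=0}^j\binom je(-\Delta\beta_\ell)^{j-e}m_{\tau,e}$ is divisible by $(\zeta-\ell)^j$.

(E3) $m_{\tau,i+j}=\sum_bE_{j,b}U_{\tau,i,b}$ for all $\tau$, $i\le T$ and $j\le g$.

(E4) $\sum_ba_bU_{\tau,i,b}=0$ for all $\tau$ and $i\le T$.

Comparing coefficients, or Taylor coefficients at $\ell$ in (E2), turns these conditions into integer linear equations. Their total size is polynomial in $N$ and $g$.

**Lemma 5** *If the formula is satisfiable, then some integer vector passes with probability at least $1/(2\sqrt B)$.*

**Proof** Let $\sigma$ be a satisfying assignment. If $\sigma$ extends $\beta$, put $m_{\tau,j}=Q_\sigma^j$ and $U_{\tau,i,b}=Q_\sigma^i\psi_b(\sigma)$. Otherwise set both to zero.

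Condition (E1) is clear, and (E3) follows from Eq. (6). The polynomial in (E2) is zero or $(Q_\sigma-Q_\sigma(\ell))^j$. Condition (E4) holds if $a^\top\psi(\sigma)=0$. If $\psi(\sigma)$ has $h$ ones, this has probability $\binom{2h}h4^{-h}\ge1/(2\sqrt h)$. ∎

For the converse, let $\mathbb F$ be an algebraic closure of $\mathbb R(\zeta)$. For each $\ell\in[N]$, fix a valuation $\nu_\ell:\mathbb F\to\mathbb Q\cup\{\infty\}$ that extends the order of vanishing at $\zeta=\ell$.

For an $\mathbb F$-linear map $\Lambda:\mathbb F[z]\to\mathbb F$, consider the ideal of polynomials all of whose multiples lie in $\ker\Lambda$. If this ideal is non-zero, we call its monic generator the *minimal polynomial* of $\Lambda$.

**Lemma 6** *Let $\Lambda$ have a minimal polynomial $P$ of degree at most $g$. Suppose that, for each $j\le T$, the value $\Lambda(z^j)$ lies in $\mathbb R[\zeta]$ and has degree at most $Nj$. Then $\nu_\ell(w)>-1$ for every root $w$ of $P$ and every $\ell$.*

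**Proof** Write $\nu=\nu_\ell$, and assume $h=\deg P\ge1$. The Hankel matrix $H=(\Lambda(z^{i+j}))_{0\le i,j<h}$ is invertible. Indeed, a non-zero kernel vector would give a non-zero $P'$ of degree less than $h$ with $\Lambda(z^iP')=0$ for $i<h$. Reducing $z^i$ modulo $P$ extends this to all $i$, contrary to minimality. Hence $\det H$ is a non-zero polynomial of degree at most $Nh(h-1)$, and $\nu(\det H)\le Ng^2$.

Let $w$ be a root of least valuation, and suppose that $\nu(w)=-\mu$ with $\mu\ge1$. The coefficients of the monic polynomial $P_1=P/(z-w)$ have valuation at least $-g\mu$. Put $c=\Lambda(P_1)$. Since $\Lambda$ vanishes on the multiples of $(z-w)P_1$,
$$\Lambda(z^jP_1)=cw^j\qquad(j\ge0). \tag{7}$$

The coefficient vector of $P_1$ is therefore $cH^{-1}(1,w,\dots,w^{h-1})^\top$. Its last coordinate is 1, and the cofactors of $H$ are polynomials. It follows that $\nu(\det H)\ge\nu(c)-g\mu$, so $\nu(c)\le Ng^2+g\mu$.

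Now take $j=T-g$ in Eq. (7). The polynomial $z^jP_1$ has degree at most $T$, so the left-hand side has valuation at least $-g\mu$. Thus $\nu(c)\ge(T-2g)\mu$. The two bounds give $(T-3g)\mu\le Ng^2$, which is impossible because $T-3g=Ng^2+1$. ∎

**Lemma 7** *If the formula is unsatisfiable, then every real vector passes with probability at most $2^{-g-1}$.*

**Proof** We may assume that the vector satisfies (E1)–(E3). Regard $U$ as a matrix over $\mathbb R(\zeta)$, with rows $(\tau,i)$ and columns $b$. Suppose that it has $g+1$ independent columns, and condition on the entries of $a$ outside these columns. At most one choice of the remaining entries gives $Ua=0$, and that choice has probability at most $2^{-g-1}$. It remains to show that $\operatorname{rank}U\le g$ makes the formula satisfiable.

In that case, by (E3), the matrix $(m_{\tau,i+j})$ with rows $(\tau,i)$ and columns $j=0,\dots,g$ has rank at most $g$. So there is a non-zero $P=\sum_{j\le g}p_jz^j$ with
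$$\sum_jp_jm_{\tau,i+j}=0\qquad\text{for all }\tau\text{ and }i\le T. \tag{8}$$
By (E1), $P$ is not constant. Let $\Lambda_\tau$ be the linear map that vanishes on the multiples of $P$ and has $\Lambda_\tau(z^j)=m_{\tau,j}$ for $j<\deg P$. By Eq. (8), this equality holds for all $j\le T$.

By (E1), the map $\Lambda=\sum_\beta\Lambda_{(C,\beta)}$ does not depend on $C$, and $\Lambda(1)=1$. Its minimal polynomial is thus not constant, and it has a root $w$. For each $C$, this polynomial divides the product of the minimal polynomials of the maps $\Lambda_{(C,\beta)}$. We can therefore choose, for each $C$, a pair $\tau=(C,\beta)$ such that $w$ is a root of the minimal polynomial of $\Lambda_\tau$.

For this $\tau$ and a variable $\ell$ of $C$, define
$$\Lambda'(R)=\Lambda_\tau\!\left(R\!\left(\frac{z-\Delta\beta_\ell}{\zeta-\ell}\right)\right)\qquad(R\in\mathbb F[z]).$$
The substitution is an automorphism of $\mathbb F[z]$. Hence the minimal polynomial of $\Lambda'$ has degree at most $g$, and $(w-\Delta\beta_\ell)/(\zeta-\ell)$ is one of its roots. By (E2), Lemma 6 applies to $\Lambda'$, and it gives $\nu_\ell(w-\Delta\beta_\ell)>0$.

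Since $\nu_\ell(\Delta)=0$, this inequality cannot hold for both $\beta_\ell=0$ and $\beta_\ell=1$. The chosen assignments thus agree on shared variables, and together they satisfy the formula. ∎

### 4.3 The lower bound

**Theorem 5** *If Assumption 2 holds with exponent $\gamma$, then no randomised polynomial-time algorithm for the unregularised form of Problem 1, or for MAX-SATISFY, has ratio*
$$n/(\log n)^{11+7/\gamma}$$
*for all large $n$. This holds already in dimension $d\le(\log n)^{8+6/\gamma}$.*

**Proof** Put $L=\lceil N^\gamma\rceil$, $n=2^L$ and $g=2L+5$, and apply Lemma 4 to the test of Sect. 4.2. This takes time $2^{O(L)}$. For large $N$ we have $2d\le N^6L^8\le L^{8+6/\gamma}$ and $4\sqrt B\le NL^2$.

Suppose that the formula is unsatisfiable. By Lemmas 4 and 7, with probability at least $31/32$ every model fits fewer than $N^6L^8$ items.

Suppose that it is satisfiable. The number of samples passed by the vector of Lemma 5 is binomial, with mean at least $n/(2\sqrt B)$. By Chebyshev's inequality, this vector fits at least $n/(NL^2)$ items exactly, except with probability at most $8\sqrt B/n=o(1)$. By Eq. (1), an algorithm with the stated ratio then fits at least
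$$\frac{L^{11+7/\gamma}}{2NL^2}\ge\frac{N^6L^9}{2}\ge N^6L^8$$
items. After a constant number of repetitions we have decided 3SAT in time $2^{O(N^\gamma)}$, a contradiction. ∎

In these instances the inliers may be a small minority. They can be made a large majority if we give up the explicit exponent and use Theorem 1.6 of the preprint of Hair and Sahai (2026). Over $\mathbb R$ and with exponent $1/2$, it maps a 3CNF formula in deterministic polynomial time to an integer matrix $H$ with $d$ columns and an integer $R\ge1$ such that:

- if the formula is satisfiable, some non-zero vector in $\ker H$ has at most $R$ non-zero coordinates;
- otherwise every non-zero real vector in $\ker H$ has more than $\sqrt d\,R$ non-zero coordinates.

Only the next theorem depends on this result. The test in its proof is close to one used by Barta et al. (2020) in cryptography.

**Theorem 6** *Under Assumption 2 there is a constant $c$ such that the following holds for every $\eta\in(0,1)$. No randomised polynomial-time algorithm fits $(\log n)^c$ items on all large unregularised instances in which some model fits $(1-\eta)n$ items exactly.*

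**Proof** Take $\eta$ rational, and compute $H$ and $R$ from the formula. If $d\le N^\gamma$, we decide satisfiability by trying all supports. Otherwise put $L=\lceil N^{\gamma/3}\rceil$ and draw one uniform vector $u\in[20]^d$. The test consists of $H\alpha=0$, $u^\top\alpha=1$, and each equation $\alpha_j=0$ independently with probability $\eta/(20R)$. Apply Lemma 4.

If the formula is unsatisfiable, every vector passes with probability at most $e^{-\eta\sqrt d/20}$. This is below $2^{-2L-6}$ for large $N$. So with probability at least $31/32$, every model fits fewer than $2d$ items. Since $d$ is polynomial in $N$, we have $2d\le L^c$ for a constant $c$ that does not depend on $\eta$.

If the formula is satisfiable, a fixed sparse kernel vector $v$ has $u^\top v\ne0$ with probability at least $19/20$. In that case $v/(u^\top v)$ passes with probability at least $1-\eta/20$. By Markov's inequality, it fits $(1-\eta)n$ items exactly with probability at least $19/20$. The supposed algorithm would therefore decide 3SAT in time $2^{O(N^\gamma)}$. ∎

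## 5 Conclusions

This paper determines how well robust regression via error tolerance can be approximated in the worst case. With an L1 budget and under Assumption 1, the optimal ratio has order $n/\log n$, even when outliers are rare (Sect. 3.4). Without regularisation and under Assumption 2, it lies between $n/(\log n)^c$ and $n/\log n$ (Sect. 4.3).

We have not determined the exponent $c$ in the unregularised case, and it is open whether partitioning is optimal there as well. The reductions in Sects. 3 and 4 are randomised, and their assumptions are stronger than those needed for the bound $n^{1-\delta}$. The hard datasets have polynomial bit length, but their entries span many orders of magnitude. Future work could ask whether better guarantees are possible for data of low precision.
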